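# The limits of reweighting the root-mean-square test of Hardy–Weinberg equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many alleles a weighted root-mean-square test of Hardy–Weinberg equilibrium can handle in the worst case. Fix the total variation distance to be detected and let the sample size $n$ grow. If the number of alleles is of larger order than $n^{2/3}(\log n)^{5/6}$, there is a family of alternatives against which no such test has average power asymptotically above its Type I error. This holds for all nonnegative weights and critical values computed from the allele counts. The same family defeats the Pearson, log-likelihood-ratio, Hellinger and likelihood-based exact tests, their reweightings, and the smallest p-value of any fixed number of them. If the number of alleles is of smaller order, an explicit weighted test with the fully conditional p-value has power tending to one against every alternative at the given distance.

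**Some Key Words:** Chi-square test; Exact tests; Goodness-of-fit; Hardy–Weinberg equilibrium; Minimax power; Root-mean-square; Sparse tables.

**Short title:** Limits of reweighting

## 1 Introduction

The law of Hardy (1908) and Weinberg (1908) predicts the genotype proportions of a randomly mating population from its allele proportions. Agreement with Hardy–Weinberg equilibrium (HWE) is usually judged by summing a discrepancy between observed and predicted counts over all genotypes. Since the work of Guo and Thompson (1992), such sums have been calibrated exactly by simulation, so the choice among them is a question of power.

Ward and Carroll (2014) showed that this choice matters. The classic statistics measure *relative* discrepancies, whereas the root-mean-square statistic measures *absolute* ones. Ward and Carroll gave a sequence of data sets on which classic p-values tend to one and the root-mean-square p-value tends to zero, and they advised using both kinds of statistic. Absolute and relative discrepancies are only two of the many ways to weight genotypes. How much can the best weighting, or the best combination, achieve?

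In this article we answer that question for worst-case power against populations at a fixed total variation distance from HWE. The number of alleles that the best weighting can handle with $n$ genotypes has exact order
$$r_n=n^{2/3}(\log n)^{5/6}.$$
Equivalently, $r$ alleles require a sample of order $r^{3/2}/(\log r)^{5/4}$. The unweighted statistic can fail as soon as $r\gg n^{1/2}$, while tests of a different form can handle $r$ of order $n$. Reweighting therefore gains a polynomial factor and still falls a polynomial factor short.

Our lower bound exploits the bias of chi-square statistics in sparse tables, which was studied by Haberman (1988). The usual remedy, due to Zelterman (1987), is to subtract a linear term. Weighted statistics with this correction underlie the minimax tests of Acharya, Daskalakis and Kamath (2015), Valiant and Valiant (2017) and Kim (2018); see Balakrishnan and Wasserman (2018) for a review. Algeri and Khmaladze (2024) show that a single sum over cells misses some contiguous alternatives. To our knowledge, the best rate attainable by reweighting alone has not been determined before. The difficulty is that conditioning on allele counts removes the bias of any weight that is a sum of two allele scores, so a counterexample must handle all such scores at once.

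Section 2 fixes notation, and Section 3 defines the tests and the new weights. Section 4 gives the example and the theorems, and Section 5 concludes. Proofs are in the **Supplementary Material**.

## 2 Hardy–Weinberg equilibrium: set-up and notation

A population is a probability vector $p=(p_g)$ on the unordered pairs $g=\{j,k\}$ of $r$ alleles. Its allele proportions and the corresponding equilibrium proportions are
$$\theta_j=p_{jj}+\tfrac12\sum_{k\ne j}p_{jk},\qquad p^0_{jk}=(2-\delta_{jk})\theta_j\theta_k ,$$
where $\delta_{jk}$ is the Kronecker delta. We measure disequilibrium by
$$d(p)=\tfrac12\sum_g|p_g-p^0_g| .$$

A sample consists of $n$ independent individuals drawn from $p$, and so of $2n$ gene copies. It has genotype counts $N=(N_g)$, allele counts $\mathbf n=(n_1,\dots,n_r)$, allele proportions $\hat\theta=\mathbf n/(2n)$, and model counts $m_{jk}=(2-\delta_{jk})n_jn_k/(4n)$.

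## 3 Testing Hardy–Weinberg equilibrium

### 3.1 Discrepancy tests

Write $\nabla\phi(x)=\phi(x+1)-\phi(x)$.

**Definition 1.** A *discrepancy statistic* with constant $K\ge10$ is a sum $T=\sum_{g:\,m_g>0}\phi_g(N_g)$ for which there are numbers $w_g\ge0$ with the following properties.

(a) If $m_g\le1/K$, then $w_g\le\nabla\phi_g(x)\le Kw_g$ for $x=0,1,2$.

(b) If $m_g\ge K$ and $|x-m_g|\le m_g/2$, then $\nabla^2\phi_g(x)\ge w_g/K$ and
$$|\nabla\phi_g(x)-w_g(x-m_g)|\le Kw_g\{1+(x-m_g)^2/m_g\}.$$

Both $\phi_g$ and $w_g$ may depend on $\mathbf n$ in any way. A *discrepancy test* rejects when $T>t(\mathbf n)$, for an arbitrary function $t$.

Condition (a) says that observing a very rare genotype does not improve the fit. Condition (b) says that the term of a frequent genotype is roughly quadratic.

Up to increasing transformations, the root-mean-square, Pearson, log-likelihood-ratio, Hellinger and negative log-likelihood statistics have the respective terms
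$$(x-m)^2,\quad \frac{(x-m)^2}{m},\quad x\log\frac xm-x+m,\quad(\sqrt x-\sqrt m)^2,\quad\log x!-x\log m .$$
Direct evaluation gives (a) and Taylor expansion gives (b), with one absolute constant $K$ for all five. The class is closed under addition, and under multiplication of each term by its own nonnegative function of $\mathbf n$.

The *fully conditional* p-value compares $T$ with its distribution under a uniformly random re-pairing of the $2n$ copies. It gives a valid test at every sample size. The *plain* p-value compares $T$ with its distribution in samples from $m/n$. Both reference distributions depend only on $\mathbf n$, so both give discrepancy tests.

### 3.2 A weighted root-mean-square statistic

For $n\ge2^{15}$, put
$$\ell=\lfloor(\log_2n)/15\rfloor,\qquad \rho=n^{-1/3}\ell^{-1/6},\qquad b=(n/\ell)^{2/3}.$$
From a nonnegative *pilot* estimate $\vartheta$ of the allele proportions, compute weights as follows.

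1. Give allele $j$ the level $x_j=\min\{2\ell,\lceil\log_2(\rho/\vartheta_j)\rceil\}$, with $x_j=2\ell$ if $\vartheta_j=0$.
2. Let $G(t)=\sum_{j:\,x_j<2\ell}\vartheta_j2^{-|x_j-t|/4}$. Let $I$ consist of the $\lceil\ell/2\rceil$ integers $t\in[1,\ell]$ with the smallest values of $G(t)+G(-t)$, with ties going to the smaller $t$.
3. Give allele $j$ the score $u_j=\operatorname{sign}(x_j)\,\#\{t\in I:t\le|x_j|\}$, and set
$$w_{jk}(\vartheta)=|u_j+u_k|\,\min\{1,2^{2(x_j+x_k)/3}\}+b/n .$$

Let $\bar w_g$ be the expectation of $w_g(\vartheta)$ when the $\sqrt n\,\vartheta_j$ are independent Poisson variables with means $\sqrt n\,\hat\theta_j$. This is a nonrandom function of $\mathbf n$. Our statistic is
$$T^\star=\sum_g\bar w_g(N_g-m_g)^2 .$$

On rare genotypes the weight is essentially a sum of two allele scores. The scores grow with the logarithm of rarity, but only across frequency ranges that carry little mass. The exponent $2/3$ used on common genotypes is familiar from Valiant and Valiant (2017), and the averaging is a form of bagging (Breiman, 1996).

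## 4 An asymptotic power analysis

### 4.1 The Allele Ladder population

Fix $\eta\in(0,1)$ and positive constants $\lambda,c,A$. Let $\Delta=2^L$ be the largest power of two not exceeding $cn^{2/3}(\log n)^{-5/3}$. Let $J=\lceil Ar_n^2\rceil$, and let $s$ be an even integer nearest to $(2J/\lambda)^{1/2}$. The alleles form the classes in Table 1, and alleles in the same class have equal proportions.

**Table 1.** The Allele Ladder.

| Class | Number of alleles | Total proportion |
|---|---|---|
| $C_0$ | $s$ | $1-\eta$ |
| $C_{2i-1}$, $1\le i\le L$ | $2^i$ | $\eta/(2L)$ |
| $C_{2i}$, $1\le i\le L$ | $2^{L+1-i}$ | $\eta/(2L)$ |

A *block* is the set of genotypes formed from a given pair of classes. Let $B_*$ be the block formed within $C_0$. For $0\le a\le2L$, the *link* $B_a$ is the block formed from $C_a$ and $C_{a+1}$, where $C_{2L+1}=C_0$. We define three populations.

- The population $q$ is in HWE with the allele proportions of Table 1.
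- The population $q'$ is obtained from $q$ by adding mass $\Delta/n$ to each even link, and removing mass $\Delta/n$ from each odd link and from $B_*$. The changes are proportional within blocks, so allele proportions are preserved.
- The random *Allele Ladder population* $p$ agrees with $q'$ outside $B_*$. The mass $q'(B_*)$ is shared equally among $J$ independent *founders*, each carrying two independent uniform alleles from $C_0$.

The founders put $p$ far from HWE. In a sample they produce about $n^2/J$ repeated genotypes, which raise a discrepancy statistic. Removing $\Delta$ individuals from $B_*$ lowers the statistic by more. The displaced gene copies must go somewhere, and the ladder passes them through links in which the change is smaller than the sampling noise.

**Theorem 1.** *Fix $K$ and $\varepsilon,\gamma\in(0,1)$. There is a constant $C$ such that, for all sufficiently large $n$ and all $r\ge Cr_n$, one can construct on a single probability space*

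- *a random population $p$ on $r$ alleles with $d(p)\ge\varepsilon$, and a sample $N$ of size $n$ from $p$;*
- *a sample $N^0$ of size $n$ from a nonrandom population $q$ in HWE,*

*so that every discrepancy test with constant $K$ satisfies*
$$\operatorname{pr}(\text{the test rejects }N\text{ and accepts }N^0)\le\gamma .$$
*For $\varepsilon\le1/2$ one may take $C=C_1\varepsilon$, where $C_1$ depends only on $K$ and $\gamma$.*

The proof is in Section S.1. The construction does not depend on the test, so the weights may even be designed with knowledge of $q$ and $q'$.

The theorem also covers combinations. Consider a rule that is an increasing function of the rejections of $k$ discrepancy tests, such as one based on the smallest of $k$ p-values. Its power, averaged over $p$, is at most its Type I error at $q$ plus $k\gamma$. Some fixed population with $d(p)\ge\varepsilon$ therefore obeys the same bound.

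### 4.2 The bound is attained

**Theorem 2.** *There is an absolute constant $C_2$ such that the fully conditional p-value $P$ of $T^\star$ satisfies*
$$E(P)\le\frac{C_2\,r/r_n+o(1)}{d(p)}\qquad(n\to\infty),$$
*uniformly in $r$ and in all populations $p$ with $d(p)>0$.*

The proof is in Section S.2. By Markov's inequality, the Type II error at level $\alpha$ is at most $E(P)/\alpha$. Inverting $r\asymp\varepsilon r_n$ gives the following.

**Corollary 1.** *Fix $K$, $0<\alpha<\pi<1$ and $0<\varepsilon\le1/2$. Let $n^*$ be the least sample size from which onward some level-$\alpha$ discrepancy test with constant $K$ has power at least $\pi$ whenever $d(p)\ge\varepsilon$. For all sufficiently large $r$,*
$$n^*\asymp\frac{(r/\varepsilon)^{3/2}}{(\log r)^{5/4}},$$
*with constants depending only on $K,\alpha,\pi$.*

For comparison, Section S.3 proves the following simple fact.

**Proposition 1.** *If $n\to\infty$ and $r/\sqrt n\to\infty$, there are populations with $d(p)=1/8$ under which the fully conditional p-value of the unweighted root-mean-square statistic is asymptotically uniform.*

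## 5 Concluding Remarks

The limit $r_n$ belongs to discrepancy tests and not to the testing problem. Acharya, Daskalakis and Kamath (2015) show that $O(r/\varepsilon^2)$ observations distinguish product distributions on an $r\times r$ table from those at total variation distance at least $\varepsilon$ from every product. Ordering each genotype at random turns HWE into independence, and turns $d(p)\ge\varepsilon$ into distance at least $\varepsilon/3$ from every product. Their statistic has terms $\{(x-m)^2-x\}/m$, which violate condition (a): a single sighting of a rare genotype lowers the statistic. Theorem 1 shows that no nonnegative weighting of the five standard statistics can replace such a correction.

Our results concern asymptotic worst-case power. The constants in $T^\star$ were chosen for the proof, and we make no claim about its performance at moderate sample sizes. Theorem 1 covers both kinds of p-value, while Theorem 2 is proved only for the fully conditional one.

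# Supplementary Material

## S.1 Proof of Theorem 1

We turn a sample from $p$ into a sample from $q$ by two small re-pairings of gene copies. Re-pairing preserves $\mathbf n$, and hence the weights and the critical value. We show that the statistic is unlikely to fall by more than a small fraction of its null spread. The use of a random alternative that shows itself through coincidences follows Paninski (2008).

In this section, $\lesssim$ hides constants depending only on $K$ and $\eta$. Terms $o(1)$ refer to $n\to\infty$ with all parameters fixed, and are uniform over tests. "With high probability" means with probability $1-o(1)$. We begin with four facts.

1. The construction uses at most $s+4\Delta\le2(A/\lambda)^{1/2}r_n$ alleles, and any others get proportion zero. The two end links contain $2s$ genotypes each, and the other links contain $2\Delta$ or $4\Delta$. Put $\mu_a=nq(B_a)$, $\bar m_a=\mu_a/|B_a|$ and $\beta_a=\Delta/|B_a|$. For large $n$ we have $\bar m_a\ge n^{1/4}$, $\beta_a\le1$, and
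$$\kappa^2:=\sum_a\frac{|B_a|\Delta^2}{\mu_a^2}\lesssim\frac{L^5\Delta^3+sL^2\Delta^2}{n^2}\lesssim c^3+o(1).\tag{S.1}$$

2. Under $q$ and $q'$, Chernoff's inequality gives the following with high probability. Every allele count is within a factor $1\pm n^{-1/10}$ of its mean, and every block total is within $n^{3/5}$ of its mean. Call such counts and totals *typical*. They imply that $m_g=o(1)$ on $B_*$ and $m_g=(1+o(1))\bar m_a$ on $B_a$. Also with high probability, every count in every link $B_a$ is $(1+o(1))\bar m_a$.

3. Under $q$, $q'$ or the random $p$, four given individuals share a genotype in $B_*$ with probability $O(s^{-6})$. Since $n^4/s^6\to0$, with high probability all counts in $B_*$ are at most 3.

4. Let $X$ be Poisson with mean $\lambda$, and put $\chi(\lambda)=E(X-\lambda)_+/\lambda=\operatorname{pr}(X=\lfloor\lambda\rfloor)$. The number of founders of a given heterozygous genotype converges in law and in mean to $X$. Hence the total variation distance between the founders' empirical distribution and its expectation has mean $\chi(\lambda)+o(1)$. Its variance is $O(1/J)$ by the Efron–Stein inequality. The allele proportions of $p$ differ from those of $q$ by $O_P(\sqrt{s/J})$ in $\ell_1$ norm, and $L\Delta/n\to0$. Therefore $d(p)\to(1-\eta)^2\chi(\lambda)$ in probability.

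Choose $\eta$ and $\lambda$ so that $(1-\eta)^2\chi(\lambda)>\varepsilon$. This is possible because $\chi(\lambda)\ge e^{-\lambda}$. Since also $\chi(\lambda)\gtrsim(1+\lambda)^{-1/2}$, for $\varepsilon\le1/2$ we may take $\eta=1/10$ and $\lambda=c_0/\varepsilon^2$ with an absolute constant $c_0$.

Fix a constant $H\ge2K$. Given a test, define the following functions of $\mathbf n$:
$$\sigma^2=\sum_a\bar m_a^2\sum_{g\in B_a}w_g^2,\qquad
\tau=\inf\Big\{y>0:\ \frac{\Delta}{s^2}\sum_{j,k\in C_0}\min(w_{jk}/y,1)\le H\Big\}.$$
Put $h_g=\min(w_g/\tau,1)$, read as $1\{w_g>0\}$ if $\tau=0$. By continuity,
$$\frac{1}{s^2}\sum_{j,k\in C_0}h_{jk}\le \frac H\Delta,\quad\text{with equality if }\tau>0.\tag{S.2}$$

**1. Scattering the repeated founders lowers the statistic by at most $K\tau$.**

Draw $N$ from $p$. Its *pattern* records the block of each individual and the founder label of each individual in $B_*$. Given the pattern, the founders' alleles are independent and uniform. Call an individual *repeated* if its label occurs more than once, and let $v$ be the number of repeated individuals. Then
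$$Ev\le n^2/J\le2\Delta/(cA).\tag{S.3}$$
Let $u$ be the number of gene copies in $B_*$. We may restrict to patterns in which $u\asymp n$, $v\le n^{2/3}$, and no label occurs more than three times.

Let $R$ be the set of $2v$ positions occupied by repeated individuals. Choose a uniformly random injection $\iota$ from $R$ into the $u$ positions. Extend it to a permutation that fixes every position outside $R\cup\iota(R)$, and move the copies accordingly. Call the resulting sample $\tilde N$.

*The law of $\tilde N$ is within $o(1)$ in total variation of a sample from $q'$.* Given the pattern, the copies outside $R$ are independent and uniform, so the rearranged sequence is exchangeable. It therefore suffices to compare its vector of allele counts with a uniform multinomial vector.

Consider $u'\asymp n$ independent uniform alleles, and force a random subset of $k\in\{2,3\}$ of them to share one uniform allele. Relative to the unforced sequence, the likelihood ratio is $s^{k-1}$ times the fraction of $k$-subsets that are constant. Its second moment is
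$$E\,s^{(Y-1)_+}=1+O(s/n^2+s^2/n^3),$$
where $Y$ is the size of the intersection of two independent random $k$-subsets. So replacing one repeated founder allele by $k$ independent alleles changes the law of the count vector by $O(\sqrt s/n)$. At most $v$ replacements are needed, and $Ev\,\sqrt s/n=O\{(\log n)^{-5/4}\}$. This proves the claim.

Next let $\mathcal E$ be the set of individuals that occupy a position in $R\cup\iota(R)$, and let $g(i)$ be their genotypes in $N$. Then $|\mathcal E|\le3v$. We pass from $N$ to $\tilde N$ by deleting these individuals and adding others in $B_*$. By condition (a) and facts 2 and 3, with high probability
$$T(N)\le T(\tilde N)+K\sum_{i\in\mathcal E}w_{g(i)} .$$

Fix $i\in\mathcal E$, and suppose its label occurs $k\le3$ times. Let $z_j$ count allele $j$ among those individuals of $B_*$ that are unrepeated or carry this label. Condition on the pattern, on $\iota$, on $z$, and on the alleles of all remaining individuals. This determines $\mathbf n$. By Bayes' rule, the probability that $i$ carries the ordered pair $(j,j')$ is proportional to the product of falling factorials
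$$(z_j)_k\,(z_{j'}-k\delta_{jj'})_k .$$
It is therefore at most $2/s^2$ if every $z_j$ is within a factor $1\pm n^{-1/10}$ of $u/s$. With high probability this last condition holds for all $i$ at once, because each $z_j$ differs by at most 6 from the count among unrepeated individuals.

If $\sum_{\mathcal E}w_{g(i)}>\tau$, then $\sum_{\mathcal E}h_{g(i)}\ge1$. Markov's inequality with (S.2) and (S.3) now gives
$$\operatorname{pr}\{T(N)>T(\tilde N)+K\tau\}\le12H/(cA)+o(1).\tag{S.4}$$

**2. Shifting along the ladder lowers the statistic by at least $K\tau-c\sigma$.**

Draw $N^0$ from $q$. Break up the first $\Delta$ individuals of $B_*$ and of each odd link. Use their copies to form $\Delta$ new individuals in each even link, by a rule that depends only on positions and classes. Call the result $N'$. In the unlikely event that a block has too few individuals, put $N'=N^0$.

*The law of $N'$ is also within $o(1)$ of a sample from $q'$.* The two laws agree given the block totals. For a block $B$, let $\mu_B=nq(B)$ and let $D_B\in\{0,\pm\Delta\}$ be its shift. The probability of totals $M+D$ under $q'$, divided by that of totals $M$ under $q$, is
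$$\prod_B\frac{M_B!\,(\mu_B+D_B)^{M_B+D_B}}{(M_B+D_B)!\,\mu_B^{M_B}} .$$
Raising $M_B$ by one multiplies its factor by
$$1+\frac{D_B(M_B+1-\mu_B)}{\mu_B(M_B+1+D_B)} .$$
All $\mu_B$ are $n^{1-o(1)}$. On the box $\max_B|M_B-\mu_B|\le n^{3/5}$, the logarithm of the ratio therefore varies by at most $n^{2/3+6/5-2+o(1)}=o(1)$. Both laws of $M$ give this box probability $1-o(1)$, which proves the claim.

Now condition on $\mathbf n$ and on the classes of all copies in $N^0$, and assume that they are typical. Within each class the alleles are in uniformly random order, independently across classes.

*The block $B_*$.* By (a), with high probability its contribution to $T$ falls by at least $\tau\sum h_{g(i)}$, where the sum is over the $\Delta$ removed individuals. Any four given copies from $C_0$ have a joint law within a factor $1+o(1)$ of uniform. If $\tau>0$, then by (S.2) the sum has mean $H+o(1)$ and variance at most $H+o(1)$. By Chebyshev's inequality, the contribution falls by at least $H\tau/2\ge K\tau$, except with probability $4/H+o(1)$.

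*The links.* Fix a link and drop the index $a$. Let $F$ be its counts in whichever of $N^0,N'$ has more individuals there, and let $M=\sum F_g$. Write the counts in the other sample as $F-\xi$. Put $y_g=F_g-m_g$, and let $\pi_j$ be the share of allele $j$ among the copies in its class.

If the two classes have $\nu_1$ and $\nu_2$ copies, then $EF_{jk}=M\pi_j\pi_k$ and $m_{jk}=\nu_1\nu_2\pi_j\pi_k/(2n)$. Typicality gives $|M-\nu_1\nu_2/(2n)|\le2\Delta$, so $|Ey_g|\lesssim\beta$.

Split any array $f$ orthogonally, under $\pi_j\pi_k$, into a constant, row effects $f_1$, column effects $f_2$ and an interaction $f_{12}$. The covariance of $f$ at two distinct individuals of the link is
$$-\frac{\|f_1\|^2}{\nu_1-1}-\frac{\|f_2\|^2}{\nu_2-1}+\frac{\|f_{12}\|^2}{(\nu_1-1)(\nu_2-1)} .$$
Thus $\operatorname{var}(\sum f_gF_g)\le(M+2)\sum f_{jk}^2\pi_j\pi_k$, and
$$E\Big(\sum f_gy_g\Big)^2\lesssim\bar m\sum f_g^2+\beta^2\Big(\sum|f_g|\Big)^2 .\tag{S.5}$$
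In particular $Ey_g^2\lesssim\bar m$.

On the event in fact 2, summing the increments in (b) shows that the link's contributions to the two statistics differ by
$$\sum w_gy_g\xi_g+O\Big\{\sum w_g(\xi_g^2+\xi_gy_g^2/\bar m)\Big\}.$$
Given $F$, the vector $\xi$ counts a uniformly random subset of $\Delta$ of the $M$ individuals, and $\Delta/M\asymp\beta/\bar m$. When $\max F_g\le2\bar m$, we have the following bounds.

- Both $E(\xi_g\mid F)$ and $E(\xi_g^2\mid F)$ are $\lesssim\beta$. The remainder term therefore has expectation $\lesssim\beta\sum w_g$.
- The main term has conditional variance at most $(\Delta/M)\sum w_g^2y_g^2F_g\lesssim\sum w_g^2y_g^2$. The expectation of this is $\lesssim\bar m\sum w_g^2$.
- The main term has conditional mean $(\Delta/M)\sum w_g(y_g^2+m_gy_g)$. By (S.5), its expected absolute value is $\lesssim\beta\sum w_g+(\bar m\sum w_g^2)^{1/2}$.

Sum over the links and apply the Cauchy–Schwarz inequality. On an event of high probability, the total change has expected absolute value $\lesssim(\kappa+Ln^{-1/8})\sigma$. No other block changes. By (S.1) and Markov's inequality,
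$$\operatorname{pr}\{T(N')>T(N^0)-K\tau+c\sigma\}\lesssim1/H+c^{1/2}+o(1).\tag{S.6}$$

**3. The null statistic is rarely within $c\sigma$ of its critical value.**

Let $Q(X,z)=\sup_x\operatorname{pr}(x\le X\le x+z)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_i$ and $0<z_i\le z$,
$$Q\Big(\sum X_i,z\Big)\le C z\Big[\sum z_i^2\{1-Q(X_i,z_i)\}\Big]^{-1/2},$$
where $C$ is absolute.

All classes have even size, so the links can be partitioned into $2\times2$ squares. Condition on the row and column sums of every square of $N^0$, and on all counts outside the links. This determines $\mathbf n$. The upper-left entries $Z_i$ of the squares are then independent and hypergeometric, and $T(N^0)$ is a constant plus $\sum\Phi_i(Z_i)$, where $\Phi_i$ is the contribution of square $i$.

With high probability the allele counts are typical and the sums in each $B_a$ are $(2+o(1))\bar m_a$. For a square in $B_a$, the variable $Z_i$ then has mean $(1+o(1))\bar m_a$, variance of order $\bar m_a$, and point probabilities $\lesssim\bar m_a^{-1/2}$.

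Let $W_i$ be the sum of the four $w_g$ in the square, and put $\sigma_i=W_i\bar m_a$. Then $\sum\sigma_i^2\ge\sigma^2$. Discard the squares with $W_i=0$, as omitting independent summands cannot decrease $Q$. On the range $|Z_i-\bar m_a|\le\bar m_a/4$, the second differences of $\Phi_i$ are at least $W_i/K$. So $\Phi_i$ maps $\lesssim1+(z/W_i)^{1/2}$ integers of this range into any interval of length $z$. Using Chebyshev's inequality outside the range, we obtain
$$Q\{\Phi_i(Z_i),z\}\lesssim n^{-1/8}+(z/\sigma_i)^{1/2}.\tag{S.7}$$

Suppose $\sigma>0$. If some $\sigma_i\ge\sqrt c\,\sigma$, then (S.7) gives $Q(T,c\sigma)\lesssim c^{1/4}+o(1)$. Otherwise, take $z=\sqrt c\,\sigma$, and let $z_i$ be a constant multiple of $\sigma_i$, small enough that (S.7) makes $Q\{\Phi_i(Z_i),z_i\}\le1/2$. The Kolmogorov–Rogozin inequality then gives $Q(T,\sqrt c\,\sigma)\lesssim\sqrt c$. For $c<1$ we conclude that
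$$\operatorname{pr}\{t-c\sigma<T(N^0)\le t\}\lesssim c^{1/4}+o(1).\tag{S.8}$$
When $\sigma=0$ the event is empty.

**4. Conclusion.**

The laws of $\tilde N$ and $N'$ are within $o(1)$ of each other. We can therefore join the two constructions so that $\tilde N=N'$ with high probability, without reference to the test. On this event all four samples have the same allele counts. By (S.4), (S.6) and (S.8),
$$\operatorname{pr}(\text{the test rejects }N\text{ and accepts }N^0)\lesssim c^{1/4}+1/H+H/(cA)+o(1).$$
Choose $c$ small, then $H$ large, then $A$ large, so that the probability is at most $\gamma/2$ for large $n$.

On the event $d(p)<\varepsilon$, replace $p$ by a fixed realization with $d(p)\ge\varepsilon$ and redraw $N$. By fact 4 this costs $o(1)$. Fact 1 gives $C=2(A/\lambda)^{1/2}$, which has the form $C_1\varepsilon$ when $\varepsilon\le1/2$. ∎

## S.2 Proof of Theorem 2

For weights computed from an accurate nonrandom pilot, we show that the noise and the downward bias are dominated once the signal exceeds a constant multiple of $b$. We then show that the actual pilot is almost independent of the data. The first part uses the two-moment approach to permutation tests of Kim, Balakrishnan and Wasserman (2022). The second uses a likelihood-ratio argument of the kind in Dwork et al. (2015).

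In this section implied constants are absolute. We may assume $r\le r_n$, since the theorem is otherwise trivial for $C_2\ge1$. Order the two copies of each individual at random, and let $N^*$ be a uniformly random re-pairing of the sample. Then $E(P)=\operatorname{pr}\{T^\star(N)\le T^\star(N^*)\}$.

**1. Moments for nonrandom weights.**

Let $0\le w_g\le W$, and put $\langle x,y\rangle_w=\sum w_gx_gy_g$. For vectors indexed by alleles, write $x\circ y=\sum_{j,k}x_jy_ke_{\{j,k\}}$, where $e$ denotes a unit vector. Define
$$\psi(j,k)=(e_j-\theta)\circ(e_k-\theta),\qquad R=n(\hat\theta-\theta)\circ(\hat\theta-\theta).$$
Let $S$ and $S^*$ be the sums of $\psi$ over the individuals of $N$ and $N^*$. Expanding gives
$$N-m=S-R,\qquad N^*-m=S^*-R .$$
For a random individual, $E\psi=p-p^0$. Write $D=p-p^0$ and
$$\Lambda=n^2\|D\|_w^2,\qquad V^2=n^2\sum w_g^2(p_g+p_g^0)^2,$$
$$a=n\sum p_g^0\|\psi(g)\|_w^2,\qquad\Gamma=n\sum D_g\|\psi(g)\|_w^2 .$$
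We claim that
$$E\|S\|_w^2=a+\Gamma+(1-1/n)\Lambda,\qquad\operatorname{var}\|S\|_w^2\lesssim nW^2+\Lambda V+V^2,\tag{S.9}$$
$$E(\|S^*\|_w^2-a)^2\lesssim nW^2+V^2 .\tag{S.10}$$

The mean is immediate. Since $\|\psi\|_1\le4$, every product $\langle\psi,\psi'\rangle_w$ is $O(W)$. The diagonal terms of $\|S\|_w^2$ therefore have total variance $\lesssim nW^2$.

Jensen's inequality, applied to the four terms of $\psi$, gives $E(\sum_g\psi_gz_g)^2\lesssim\sum_g(p_g+p_g^0)z_g^2$ for every vector $z$. Hence, for independent $\psi$ and $\psi'$,
$$n^3E\langle\psi,D\rangle_w^2\lesssim\Lambda V,\qquad n^2E\langle\psi,\psi'\rangle_w^2\lesssim V^2 .$$
The variance formula for a U-statistic of order two now gives (S.9).

For (S.10), call two copies *mates* if they come from the same original individual. Given the permutation, the copies have law $\theta$, and only mates are dependent. Two given new individuals contain a pair of mates with probability $O(1/n)$. Otherwise they are independent with law $p^0$. The sum of the diagonal terms of $\|S^*\|_w^2$, minus $a$, thus has second moment $\lesssim nW^2$.

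Now expand the square of the off-diagonal sum. The terms involving two individuals contribute $\lesssim V^2+nW^2$. Any other term has conditional mean zero if a copy that occurs only once in it has its mate outside the individuals involved. A nonzero term with three individuals therefore needs at least two pairs of mates, which has probability $O(n^{-2})$. One with four individuals needs four pairs, which has probability $O(n^{-4})$. These terms contribute $\lesssim nW^2$ in total, proving (S.10).

**2. Signal, noise and bias for an accurate pilot.**

Put $\theta_*=\rho4^{-\ell}=n^{-7/15+o(1)}$. Call a pilot *accurate* if $|\vartheta_j-\theta_j|\le\frac12\max(\theta_j,\theta_*)$ for all $j$. Fix such a pilot and let $w=w(\vartheta)$, so that $b/n\le w_g\le\ell+2$. Call allele $j$ *rare* if $x_j=2\ell$.

Every allele has $\theta_j\le4\rho2^{-x_j}$. Every allele that is not rare has $\theta_j\ge\theta_*$ and $\theta_j\asymp\vartheta_j\asymp\rho2^{-x_j}$. In particular, for $x<2\ell$ there are $\lesssim2^x/\rho$ alleles of level at most $x$.

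Since $\sum_{t\in\mathbb Z}G(t)\lesssim1$, the choice of $I$ gives
$$\sum_j\theta_j2^{-|x_j-t|/4}\le2G(t)+2^{-\ell/4}\lesssim1/\ell\qquad(t\in I\cup-I).$$
Write $z=x_j+x_k$. The sum $u_j+u_k$ is zero or has the sign of $z$. Its absolute value is at most $|z|$, and also at most the number of $t\in I\cup-I$ in the closed interval between $-x_k$ and $x_j$. For each such $t$ we have $|z|=|x_j-t|+|x_k+t|$. As $|z|2^{-|z|/12}$ is bounded,
$$\mathcal H:=\sum_{j,k}\theta_j\theta_k(u_j+u_k)^22^{-|z|/3}
\lesssim\sum_{t\in I\cup-I}\sum_{j,k}\theta_j\theta_k2^{-|x_j-t|/4-|x_k+t|/4}\lesssim\frac1\ell .$$

*Noise.* We have $\theta_j\theta_k\lesssim\rho^22^{-z}$ and $2^{-z}\min(1,2^{4z/3})\le2^{-|z|/3}$. Hence $n^2\sum w_g^2(p^0_g)^2\lesssim b^2+n^2\rho^2\mathcal H\lesssim b^2$. Since $p+p^0=2p^0+D$,
$$V^2\lesssim b^2+\ell\Lambda.\tag{S.11}$$

*Bias.* Expanding $\psi$ gives, for suitable numbers $A_j$,
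$$\|\psi(j,k)\|_w^2=A_j+A_k+v_{jk}+O\{w_{jk}(\theta_j+\theta_k)\}+2\delta_{jk}\sum_iw_{ji}\theta_i^2,$$
where $v_{jk}=w_{jk}-b/n-u_j-u_k$. The terms $A_j+A_k$ contribute nothing to $\Gamma$, because $p$ and $p^0$ have the same allele proportions. Since $D_{jj}\ge-\theta_j^2$ and $nw_{ji}\theta_j\theta_i\lesssim b$, the last term contributes at least $-O(b)$.

The term $v_{jk}$ vanishes unless $u_j+u_k<0$. In that case neither allele is rare, $z<0$, and $0\le v_{jk}\le2|u_j+u_k|$. As the scores are integers,
$$\sum_g\frac{v_g^2}{w_g}\lesssim\sum_{u_j+u_k<0}|u_j+u_k|2^{-2z/3}\lesssim\rho^{-2}\mathcal H\lesssim b .$$

For the remaining term, we show that $\sum_j\theta_j^2\sum_kw_{jk}=o(b)$. Alleles with $x_j>-\ell$ have $\theta_j\le4\rho2^\ell$, and together they contribute $\lesssim\rho2^\ell r\ell=o(b)$. If $x_j\le-\ell$, then $u_j+u_k=0$ for every rare $k$, so $\sum_kw_{jk}\lesssim rb/n+\ell/\theta_*=o(b)$.

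The Cauchy–Schwarz inequality now gives
$$\Gamma\ge-O(b+\sqrt{b\Lambda}).\tag{S.12}$$

*Signal.* We bound $\sum_g1/w_g$ in four parts.

- If both alleles are rare, then $w_g\ge\ell$. These genotypes contribute at most $r^2/\ell$.
- If exactly one allele is rare and the other has level above $-\ell/2$, then $w_g\ge1$, because $\max I\ge\ell/2$. These contribute at most $r/\theta_*\le n^{17/15+o(1)}$.
- Genotypes with an allele of level at most $-\ell/2$ contribute $\lesssim r2^{-\ell/2}\rho^{-1}n/b\le n^{13/10+o(1)}$.
- Genotypes with no rare allele contribute at most $\theta_*^{-2}n/b=n^{19/15+o(1)}$.

By the Cauchy–Schwarz inequality, $4n^2d(p)^2\le\Lambda\sum_g1/w_g$. Since $\ell n^2/b\asymp r_n^2$, it follows that
$$\frac b\Lambda\lesssim\frac{(r/r_n)^2+o(1)}{d(p)^2}.\tag{S.13}$$

**3. An accurate pilot separates the sample from its re-pairing.**

Let $\Lambda_0$ be the infimum of $\Lambda$ over accurate pilots. By (S.13), it suffices to prove
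$$E(P)\lesssim(b/\Lambda_0)^{1/2}+o(1).\tag{S.14}$$
We may assume that $\Lambda_0/b$ exceeds a large absolute constant, as (S.14) is otherwise trivial. Then (S.12) gives $\Gamma+(1-1/n)\Lambda\ge\Lambda/2$ for every accurate pilot.

Let $\mathcal Z$ be the event that
$$\|\hat\theta-\theta\|_2^2\le\ell/n\quad\text{and}\quad|\hat\theta_j-\theta_j|\le n^{-0.26}\max(\theta_j,\theta_*)\ \text{ for all }j .$$
By the inequalities of Markov and Bernstein, $\operatorname{pr}(\mathcal Z)=1-o(1)$. On $\mathcal Z$ we have $\|R\|_w^2\lesssim\ell^3$. Put
$$X_w=\|N-m\|_w^2-\|N^*-m\|_w^2=\|S\|_w^2-\|S^*\|_w^2-2\langle S-S^*,R\rangle_w .$$
On $\mathcal Z$, the last term has second moment $\lesssim\ell^3(n\ell+\Lambda)$. Write $X_w=\Gamma+(1-1/n)\Lambda+Y$. By (S.9)–(S.11),
$$E(Y^2;\mathcal Z)\lesssim\Lambda(b+\sqrt{\ell\Lambda}).$$
Moreover $(\Lambda_0/4-X_w)_+\le(|Y|-\Lambda/4)_+\le Y^2/\Lambda$. The range of the weights gives $\Lambda\le\Lambda_0(\ell+2)n/b$, so $\ell\Lambda\le b\Lambda_0$ for large $n$. For every accurate nonrandom pilot, therefore,
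$$E\{(\Lambda_0/4-X_{w(\vartheta)})_+;\mathcal Z\}\lesssim\sqrt{b\Lambda_0}.\tag{S.15}$$

**4. The pilot may be drawn from the data.**

Let $\mathcal K=\{j:\theta_j\ge\theta_*\}$. In an accurate pilot, all alleles outside $\mathcal K$ are rare. Replacing their coordinates by $\theta_j$ preserves both accuracy and the weights. Define an *ideal* pilot, independent of $(N,N^*)$, by taking $\sqrt n\,\vartheta_j$ to be independent Poisson variables with means $\sqrt n\,\theta_j$ on $\mathcal K$, and $\vartheta_j=\theta_j$ elsewhere.

Fix a sample in $\mathcal Z$. Since $\sqrt n\,\theta_*=n^{1/30+o(1)}$, the actual pilot is inaccurate with probability smaller than any power of $1/n$. Let $\mathcal R$ be the likelihood ratio of the actual pilot to the ideal one on the coordinates in $\mathcal K$. Put $\zeta_j=\hat\theta_j/\theta_j-1$ and $k=\lfloor n^{0.01}\rfloor$. Under the actual pilot,
$$\log E\mathcal R^k=\sqrt n\sum_{j\in\mathcal K}\theta_j\{(1+\zeta_j)^{k+1}-1-(k+1)\zeta_j\}\le n^{1/2}(k+1)^2n^{-0.52}\lesssim1 .$$
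Hence $\operatorname{pr}(\mathcal R>2)\lesssim2^{-k}$.

The quantity $X_w$ is linear in $w$, and both $|X_w|$ and $\Lambda_0$ are $O(n^2\ell)$. On $\mathcal Z$, Jensen's inequality therefore gives
$$(\Lambda_0/4-X_{\bar w})_+\le2E_{\rm ideal}\{(\Lambda_0/4-X_{w(\vartheta)})_+;\ \vartheta\text{ accurate}\}+o(1).$$
Take expectations over $(N,N^*)$ and apply (S.15). This yields $\Lambda_0\operatorname{pr}(X_{\bar w}\le0,\mathcal Z)\lesssim\sqrt{b\Lambda_0}$, which proves (S.14). ∎

## S.3 Proof of Proposition 1

Take two common alleles of proportion $1/4$ each, and $s=2\lfloor r/2\rfloor-2$ equally frequent rare alleles split into two equal groups. Starting from HWE, delete the genotypes that join the two groups and double the proportions of those within a group. The allele proportions are unchanged, and $d(p)=1/8$.

Apply (S.9) and (S.10), which hold for every $r$, with $w_g$ the indicator that $g$ contains a rare allele. Here $\Lambda=O(n^2/s^2)$, $V=O(n/\sqrt s)$ and $\Gamma=O(n/s)$ are all $o(n)$, and $\|R\|_2=O_P(1)$. These genotypes thus contribute $a+o_P(n)$ to $\sum_g(N_g-m_g)^2$, both in the sample and after re-pairing, with the same constant $a$.

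The contribution of the other three genotypes is unchanged if all rare alleles are merged into one. The merged population has three alleles and is in HWE. By the classical normal approximation for a fixed number of alleles, this contribution divided by $n$ has the same continuous limit law under sampling as under conditional re-pairing. The p-value is therefore asymptotically uniform. ∎
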